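\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE On Linearizable Bellman Equations: Classification in the Nondegenerate Case and a New Solvable Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
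This paper studies optimal control problems on a proper cone whose Bellman operator preserves linear cost functions. We call such a problem linearizable if a continuous, finite-dimensional change of variables makes both the Bellman operator and the addition of state costs invertible linear maps, up to normalization. We classify the linearizable problems that are stabilizable and nondegenerate, meaning that the optimal closed-loop operators are invertible and strongly irreducible. There are four types. The Bellman operator is affine, or is a Riccati operator on a symmetric cone, or is linearized by Todorov's exponential transformation, or is linearized by exponentiating all coordinates but one. Among analytic Bellman operators under the same assumptions, these are also the only ones with a superposition rule. The fourth type appears to be new. We realize it by stochastic shortest path problems with positive costs that reduce to one eigenvalue problem and lie outside the Kullback--Leibler and R\'enyi classes.
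\end{abstract}

\section{Introduction}

\noindent
When is a Bellman equation a linear equation in disguise? Two instances are well known. The Riccati equation of the Linear-Quadratic Regulator (LQR) \cite{kalman60} is solved by an invariant subspace of a matrix \cite{vaughan70}. In Linearly solvable Markov Decision Processes (LDP) \cite{todorov06}, the exponential of the negative cost-to-go obeys a linear recursion. In both cases a long horizon collapses to a matrix product, and the solutions for a few terminal costs determine the solutions for all others \cite{todorov09,penskoi}. The aim of this paper is to find out whether anything else behaves in this way.

A recent line of work identifies problems whose optimal cost is linear in the state, for positive systems \cite{rantzer22}, general cones \cite{pates24}, semilinear dynamics \cite{li25} and risk-sensitive criteria \cite{ahdab26}. The Bellman equation then becomes a finite-dimensional equation $\lambda=T(\lambda)$, which is in general still nonlinear. Ohlin, Pates and Arcak \cite{ohlin25} bring LQR and LDP into one such framework, and view the linear equation of LDP as a counterpart of the Riccati equation. Their formulation allows the question above to be asked for all cones at once. For Markov decision processes, Dvijotham and Todorov \cite{dvijotham11} extend LDP to R\'enyi divergences and ask whether theirs is the most general linearly solvable family.

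The connection between superposition rules and finite-dimensional Lie algebras goes back to Lie \cite{lie93}. It was developed through primitive Lie algebras in \cite{shnider84}, and for difference equations in \cite{turbiner,penskoi}. Those works do not ask which of the equations come from optimal control. We borrow their strategy, together with the classification of linear Lie algebras with nonzero prolongation \cite{cartan09,kn}, the relation between graded Lie algebras and Jordan algebras \cite{koecher67}, and the description of commutative group actions on projective space by commutative algebras \cite{knop84,hassett99}. These tools leave infinitely many candidate types. The main work is to show that concavity and monotonicity on a cone remove all but four.

The contributions are the following:
\begin{itemize}
\item A classification, on arbitrary proper cones, of the linearizable problems that are stabilizable and have invertible, strongly irreducible optimal closed loops. No smoothness and no particular form of the cost or the transformation is assumed.
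\item A proof that, under the same assumptions, any other analytic Bellman operator has no superposition rule.
\item A new family of linearizable shortest path problems. With linearity understood up to normalization, as in the average-cost equation of \cite{dvijotham11}, it answers the question of that paper in the negative.
\end{itemize}

Section~II gives the setting, and Section~III states and proves the classification. Section~IV applies it to the known examples. The new family is constructed in Section~V, and Section~VI concludes.

\subsection{Notation}
\noindent
Throughout, $\cH$ is a real Hilbert space of dimension $n$ and $\cX\subset\cH$ is a proper cone (closed, convex, pointed and solid). Its dual is $\cX^*$, and $\Lambda=\operatorname{int}\cX^*$. Inequalities, monotonicity and concavity refer to the order induced by $\cX^*$. We write $y\propto y'$ if two nonzero vectors span the same line, and $[y]$ for that line as a point of projective space.

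The bracket of vector fields is $[Y,Y']=DY'\,Y-DY\,Y'$, and $\cH$ is identified with the constant fields. If $\Phi$ has invertible derivative, the pull-back $\Phi^\#Y=(D\Phi)^{-1}\,Y\circ\Phi$ preserves brackets. For a Lie algebra $\fg\subset\mathfrak{gl}(\cH)$, the prolongation $\fg^{(j)}$ consists of the symmetric $(j+1)$-linear maps $S$ into $\cH$ with $S(a_1,\dots,a_j,\cdot)\in\fg$ for all $a_i$. We identify $S\in\fg^{(1)}$ with the field $v\mapsto S(v,v)$.

For Euclidean Jordan algebras we use the standard facts in \cite{fk94}. The unit is $\one$, multiplication by $v$ is $L_v$, and $U_v=2L_v^2-L_{v^2}$. For symmetric matrices, $U_va=vav$.

\section{Problem setup}
\noindent
Let $\mathcal P$ be a set of policies. For each $P\in\mathcal P$, let $\cA_P$ be a linear operator with $\cA_P\cX\subset\cX$, and let $h(P)\succeq h_0$ for a fixed $h_0\in\Lambda$. Following \cite{ohlin25}, we consider
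\begin{equation}\label{eq:prob}
\begin{aligned}
\underset{P\in\mathcal P}{\textnormal{Minimize}}&\;\;\;\sum_{t=0}^\infty\langle h(P),x(t)\rangle\\
\textnormal{subject to}&\;\;\;x(t+1)=\cA_Px(t),\;\;x(0)=x_0\in\cX .
\end{aligned}
\end{equation}

\begin{assumption}\label{as:1}
Some $\cA_P$ has spectral radius less than one. For every $\lambda\in\Lambda$, the set $\{h(P)+\cA_P^*\lambda:P\in\mathcal P\}$ has a least element, denoted $T(\lambda)$.
\end{assumption}

The partition condition of \cite{ohlin25} is one way to obtain the least element. The Bellman operator $T:\Lambda\to\Lambda$ is monotone and concave, hence continuous. We call $\cA_P^*$ \emph{greedy} if $P$ attains $T(\lambda)$ for some $\lambda\in\Lambda$. If $T$ is differentiable at that $\lambda$, then $\cA_P^*=DT(\lambda)$.

Iterating $T$ from the cost of a stabilizing policy gives a decreasing sequence, whose limit $\lambda_*\succeq h_0$ is a fixed point. A greedy operator at $\lambda_*$ satisfies $\cA_P^*\lambda_*\preceq\lambda_*-h_0$, so its spectral radius is less than one. Summing the Bellman inequality along trajectories shows, as in \cite{ohlin25}, that the optimal value of \eqref{eq:prob} is $\langle\lambda_*,x_0\rangle$.

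\begin{assumption}\label{as:2}
The greedy operators are invertible and \emph{strongly irreducible}: no finite nonempty family of nonzero proper subspaces of $\cH$ is permuted by all of them.
\end{assumption}

\begin{remark}
Strong irreducibility excludes problems assembled from smaller ones, in parallel, in cascade or periodically. Such problems can mix the types found below. Section~IV verifies Assumption~\ref{as:2} for generic LQR and LDP.
\end{remark}

\begin{definition}\label{def:lin}
The problem is \emph{linearizable} if there are a finite-dimensional real vector space $Z$, a continuous map $z:\Lambda\to Z\setminus\{0\}$ with $\lambda\mapsto[z(\lambda)]$ injective, and invertible linear maps $M$ and $G_s$ such that, for all $\lambda,s\in\Lambda$,
\begin{equation}\label{eq:lin}
z(T(\lambda))\propto Mz(\lambda),\qquad z(\lambda+s)\propto G_sz(\lambda).
\end{equation}
\end{definition}

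The second relation says that the same transformation works when a state cost $\langle s,x\rangle$ is added. It rules out conjugacies that are tailored to a single fixed point.

With time-varying state costs $s=(s_1,\dots,s_k)\in\Lambda^k$, the map from terminal cost to optimal $k$-stage cost is
\begin{equation*}
\Phi_s=T_{s_k}\circ\dots\circ T_{s_1},\qquad T_{s_j}(\lambda)=T(\lambda+s_j).
\end{equation*}
These maps form a semigroup $\cS$ of monotone concave maps of $\Lambda$ into itself.

\begin{definition}
The problem has a \emph{superposition rule} if there are $\mu_1,\dots,\mu_m\in\Lambda$ such that, for every $k$ and all $s,s'\in\Lambda^k$, the maps $\Phi_s$ and $\Phi_{s'}$ coincide whenever they agree at $\mu_1,\dots,\mu_m$.
\end{definition}

\subsection{The Linear-Quadratic Regulator}
\noindent
Here $\cX$ is the semidefinite cone, $\cA_Kx=(A+BK)x(A+BK)^\top$ and $h(K)=Q+K^\top RK$, with $Q,R\succ0$. Completing the square gives
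\begin{equation}\label{eq:lqr}
T(\lambda)=Q+A^\top(\lambda^{-1}+G)^{-1}A,\quad G=BR^{-1}B^\top .
\end{equation}

\subsection{Linearly Solvable MDP}
\noindent
Here $\cX=\R^n_+$, and the controller pays the Kullback--Leibler divergence from nominal transition probabilities $\bar p_{ij}$, where $j=0$ is a goal state. With state costs $r_i>0$,
\begin{equation}\label{eq:ldp}
T_i(\lambda)=r_i-\log\Big(\bar p_{i0}+\sum_{j=1}^n\bar p_{ij}e^{-\lambda_j}\Big).
\end{equation}

\section{Main Result}

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:1} and \ref{as:2}, the following are equivalent:
\begin{itemize}
\item[($i$)] The problem is linearizable.
\item[($ii$)] $T$ is real analytic and there is a superposition rule.
\item[($iii$)] $T$ is of one of the following types.
\begin{itemize}
\item[(a)] $T$ is affine.
\item[(b)] $\cX^*$ is the cone of squares of a simple Euclidean Jordan algebra, and
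\begin{equation*}
T(\lambda)=q+A(\lambda^{-1}+g)^{-1}
\end{equation*}
with $q,g\in\cX^*$ and $A$ a linear automorphism of $\cX^*$.
\item[(c)] In some linear coordinates on $\cH$ that are positive on $\Lambda$, \eqref{eq:lin} holds with invertible matrices and
\begin{equation*}
z(\lambda)=(1,e^{-\lambda_1},e^{-\lambda_2},\dots,e^{-\lambda_n}).
\end{equation*}
\item[(d)] The same as (c), but with
\begin{equation*}
z(\lambda)=(1,\lambda_1,e^{-\lambda_2},\dots,e^{-\lambda_n}).
\end{equation*}
\end{itemize}
\end{itemize}
In cases (c) and (d), $z(\lambda_*)$ is an eigenvector of $M$ for a simple eigenvalue of strictly largest modulus.
\end{theorem}

\begin{proof}
\textit{(iii)}$\implies$\textit{(i)}: Cases (c) and (d) are immediate, and in case (a) we take $z=(1,\lambda)$. In case (b), let $z(\lambda)$ be the polynomial $\mu\mapsto\det(\lambda+\mu)$, where $\det$ is the Jordan determinant, and let $Z$ be the span of these polynomials. The two homogeneous terms of highest degree show that $[z]$ is injective. Translations and $A$ act on $Z$ by substitution. The map $f(\mu)\mapsto\det(\mu)f(\mu^{-1})$ sends $z(\lambda)$ to $\det(\lambda)z(\lambda^{-1})$. These linear maps are injective, and $T$ is a composition of the corresponding operations.

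\textit{(i)}$\implies$\textit{(ii)}: We may assume that $z(\Lambda)$ spans $Z$. If every $z(\lambda)$ is an eigenvector of a linear map $B$, the eigenvalue is continuous in $\lambda$ and takes finitely many values, so $B$ is scalar. Each eigenvector condition is linear in $B$. Hence finitely many of them, at points $\mu_1,\dots,\mu_m$, already force $B$ to be scalar. If $\Phi_s$ and $\Phi_{s'}$ agree at these points, their matrices are therefore proportional, and $\Phi_s=\Phi_{s'}$.

For the same reason, $G_s$ spans the solution space of the linear conditions $Bz(\mu_i)\in\R z(\mu_i+s)$, $i\le m$. Thus $s\mapsto[G_s]\in\mathrm{PGL}(Z)$ is continuous and additive. It extends to a continuous, hence analytic, homomorphism on $\cH$. Since $G_\lambda z(\mu)\propto G_\mu z(\lambda)$, the map $[z]$ is an orbit map of this action. It has constant rank and is injective, so it is an analytic immersion. As $T$ is continuous and $[z]\circ T=M\circ[z]$, it follows that $T$ is analytic.

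\textit{(ii)}$\implies$\textit{(iii)}: This is proved in Sections III-A to III-D.

For the last claim, \eqref{eq:lin} gives $Mz(\lambda_*)=\kappa z(\lambda_*)$ with $\kappa\neq0$. The map induced by $M/\kappa$ on $Z/\R z(\lambda_*)$ is similar to $DT(\lambda_*)$, whose spectral radius is less than one.
\end{proof}

\subsection{From superposition to a Lie algebra}
\noindent
From now until the end of Section III-D, we assume \textit{(ii)} and that $T$ is not affine.

\begin{proposition}\label{pr:lie}
The smallest Lie algebra $\cL$ of vector fields on $\Lambda$ that contains $\cH$ and is invariant under $T^\#$ is finite-dimensional. Its elements extend analytically to $\cH$, and it is invariant under translations.
\end{proposition}

\begin{proof}
All pull-backs below are injective on analytic fields. The derivatives of $\Phi_s$ with respect to $s\in\Lambda^k$, multiplied by $(D\Phi_s)^{-1}$, span the space of fields
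\begin{equation*}
E_k(s_1,\dots,s_{k-1})=\cH+T_{s_1}^\#\cH+\dots+T_{s_1}^\#\cdots T_{s_{k-1}}^\#\cH .
\end{equation*}
Let $d_k$ be its largest dimension, which by analyticity is attained almost everywhere. The map $s\mapsto(\Phi_s(\mu_i))_{i\le m}$ has constant rank near almost every point, and $\Phi_s$ is constant on its fibers. Hence $d_k\le mn$. The sequence $d_k$ is nondecreasing, so $d_{k+1}=d_k$ for some $k$. Then, for almost every $s$,
\begin{equation}\label{eq:shift}
E_k(s_1,\dots,s_{k-1})=T_{s_1}^\#E_k(s_2,\dots,s_k),
\end{equation}
since both sides are subspaces of $E_{k+1}(s)$ of full dimension.

Suppose that $E_k$ depends, up to a null set, only on its first $j\ge1$ arguments. The left side of \eqref{eq:shift} is then independent of $s_{j+1}$. By injectivity of $T_{s_1}^\#$ and Fubini's theorem, $E_k$ depends only on its first $j-1$ arguments. By induction it equals a fixed space $E\supset\cH$ almost everywhere. So $T_s^\#E=E$ for almost all $s\in\Lambda$, and by continuity for all.

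Let $\tau_s$ be translation by $s\in\Lambda$. From $\tau_s^\#T_{s'}^\#=T_{s+s'}^\#$ we get $\tau_s^\#E=E$, and then $T_s^\#=\tau_s^\#T^\#$ gives $T^\#E=E$. In particular $[\cH,E]\subset E$. Therefore $\{Y\in E:[Y,E]\subset E\}$ is a $T^\#$-invariant Lie algebra containing $\cH$, and it contains $\cL$. Finally, $\operatorname{ad}v=\partial_v$ acts on the finite-dimensional space $\cL$, and $Y(\lambda+v)=(e^{\operatorname{ad}v}Y)(\lambda)$ gives the remaining claims.
\end{proof}

Since $\cL$ contains the constants and is translation invariant,
\begin{equation*}
\fg=\{DY(\lambda):Y\in\cL\}=\{DY(\lambda):Y\in\cL,\;Y(\lambda)=0\}
\end{equation*}
is a Lie algebra that does not depend on $\lambda$. For $\Phi\in\cS\cup\{T\}$ and $\lambda\in\Lambda$, put $A=D\Phi(\lambda)$ and $S_{\Phi,\lambda}=-\frac12A^{-1}D^2\Phi(\lambda)$. Differentiation gives, at $\lambda$,
\begin{equation}\label{eq:pull}
D(\Phi^\#Y)=A^{-1}(DY\circ\Phi)A+2S_{\Phi,\lambda}(\Phi^\#Y,\cdot).
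\end{equation}
Taking $Y$ to vanish at $\Phi(\lambda)$ shows that $A$ normalizes $\fg$. Taking $Y$ constant shows that $S_{\Phi,\lambda}\in\fg^{(1)}$. In particular $\fg^{(1)}\ne0$.

\begin{proposition}
The action of $\fg$ on $\cH$ is irreducible, and remains so after complexification.
\end{proposition}

\begin{proof}
The greedy operators normalize $\fg$. They preserve the sum of all irreducible submodules and permute its isotypic components. By Assumption~\ref{as:2}, $\cH$ is a direct sum of isomorphic irreducible modules $W_i$, and each is therefore faithful. Let $S\in\fg^{(1)}$ and $w\in W_i$. For $j\ne i$ we have $S(w,W_j)\subset W_i\cap W_j=0$, so $S(w,\cdot)=0$. As $\fg^{(1)}\neq0$, there is only one summand.

If the complexification were reducible, $\fg$ would commute with some $J$ satisfying $J^2=-I$. Then $S(Ja,Ja)=-S(a,a)$ for $S\in\fg^{(1)}$. By concavity, $S_{T,\lambda}(a,a)$ lies in the pointed cone $A^{-1}\cX^*$ for all $a$. It would thus vanish, and $T$ would be affine.
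\end{proof}

We now invoke the theorem of Cartan and Kobayashi--Nagano \cite{cartan09,kn}. \emph{If $\fg\subset\mathfrak{gl}(n,\mathbb C)$ is irreducible and $\fg^{(1)}\ne0$, then one of the following holds:}
\begin{itemize}
\item[(I)] \emph{$\fg^{(2)}=0$ and the Lie algebra $\mathbb C^n\oplus\fg\oplus\fg^{(1)}$ is simple.}
\item[(II)] \emph{$\fg$ is $\mathfrak{gl}$, $\mathfrak{sl}$, $\mathfrak{sp}$ or $\mathfrak{sp}\oplus\mathbb CI$, acting in the standard way.}
\end{itemize}
Prolongation commutes with complexification, so the same alternatives hold over $\R$ for our $\fg$. In both cases we use the following fact to select a convenient element of $\cS$.

\begin{proposition}\label{pr:gen}
Let $\rho$ be a linear map from $\cH$ to commuting matrices. Let $\Sigma$ be a semigroup of invertible matrices that contains $Me^{\rho(s)}$ for all $s\in\Lambda$, or $e^{\rho(s)}M$ for all $s\in\Lambda$. Let $\fl$ be the smallest Lie algebra containing $\rho(\cH)$ with $M^{-1}\fl M\subset\fl$. A polynomial that vanishes on $\Sigma$ vanishes on the group generated by $\exp\fl$.
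\end{proposition}

\begin{proof}
The Zariski closure of a semigroup of invertible matrices is a group \cite{bq16}. By analyticity, the closure of $\Sigma$ contains the given matrices for all $s\in\cH$. It thus contains $M$ and $e^{\rho(\cH)}$, so its Lie algebra contains $\fl$.
\end{proof}

\subsection{Case (I): the Riccati equation}
\noindent
Since $\fg^{(2)}=0$, the simple algebra $\widehat\cL=\cH\oplus\fg\oplus\fg^{(1)}$ consists of all analytic fields with derivative in $\fg$. It contains $\cL$, and by \eqref{eq:pull} it is preserved by every $\Phi^\#$. Simplicity implies that $I\in\fg$, that $[\cH,\fg^{(1)}]=\fg$, and that the Killing form identifies $\fg^{(1)}$ with the dual of $\cH$. The trace map
\begin{equation}\label{eq:trace}
S\mapsto\big(a\mapsto\operatorname{tr}S(a,\cdot)\big)
\end{equation}
is therefore a nonzero map between irreducible modules. So it is an isomorphism from $\fg^{(1)}$ to the dual of $\cH$.

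\emph{Step 1: The Jordan algebra.} Consider the convex cone
\begin{equation*}
\mathcal C=\{S\in\fg^{(1)}:S(a,a)\in\cX^*\text{ for all }a\}.
\end{equation*}
Each $A=D\Phi(\lambda)$ maps $\mathcal C$ into itself by $A\cdot S=AS(A^{-1}\cdot,A^{-1}\cdot)$. Concavity gives $A\cdot S_{\Phi,\lambda}\in\mathcal C$, so $\mathcal C\neq0$. The map \eqref{eq:trace} is equivariant for this action. By Assumption~\ref{as:2}, $\mathcal C$ spans $\fg^{(1)}$. Fix an interior point $S_0$ of $\mathcal C$ and define the product $ab=S_0(a,b)$.

Suppose $a^2=0$. For every $S\in\fg^{(1)}$ we have $S_0\pm\epsilon S\in\mathcal C$ for small $\epsilon$, so $S(a,a)=0$. For $S\in\mathcal C$, the line $S(b+ta,b+ta)=S(b,b)+2tS(a,b)$ then lies in $\cX^*$, so $S(a,\cdot)=0$. By \eqref{eq:trace}, $a=0$. Since squares lie in a pointed cone, a sum of squares vanishes only if each element does. The algebra is thus formally real.

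The field $q_a(v)=U_va$ equals $[L_a,S_0]$ and lies in $\widehat\cL$. Its bracket with $S_0$ is cubic, hence zero, which reads
\begin{equation*}
L_{v^3}+2L_v^3=L_{v^2}L_v+2L_vL_{v^2}.
\end{equation*}
Applied to $v$, this gives $v^2v^2=vv^3$. Differentiating the latter gives $4L_{v^2}L_v=L_{v^3}+2L_v^3+L_vL_{v^2}$. Together these yield the Jordan identity $L_{v^2}L_v=L_vL_{v^2}$. A finite-dimensional formally real Jordan algebra has a unit and is Euclidean \cite{jvnw34,fk94}. Let $\Omega\subset\cX^*$ be its closed cone of squares.

As $q_a(\one)=a$, the fields $q_a$ exhaust $\fg^{(1)}$. Hence $\fg=[\cH,\fg^{(1)}]$ preserves every ideal, and the Jordan algebra is simple.

\emph{Step 2: The local form.} Let $g=\sum g_ic_i$ be a spectral decomposition. Then $q_g(c_i)=g_ic_i$ with $c_i\in\Omega$. Together with $U_v\Omega\subset\Omega$, this gives $\mathcal C=\{q_g:g\in\Omega\}$. For $A=D\Phi(\lambda)$ we have $A\cdot S_0=q_g$ with $g\in\Omega$. This field has no nonzero root, so $g$ is invertible. Its range $A\Omega$ is then contained in $\Omega$ and contains $\operatorname{int}\Omega$, so $A\Omega=\Omega$. It follows that $S_{\Phi,\lambda}=q_\gamma$ for some $\gamma\in\Omega$. We claim that, for small invertible $\delta$,
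\begin{equation}\label{eq:local}
\Phi(\lambda+\delta)=\Phi(\lambda)+A\psi_\gamma(\delta),\quad\psi_\gamma(\delta)=(\delta^{-1}+\gamma)^{-1}.
\end{equation}
Indeed, $\psi_\gamma$ is the time-one flow of $-q_\gamma$. So $\delta\mapsto\psi_\gamma^{-1}(A^{-1}(\Phi(\lambda+\delta)-\Phi(\lambda)))$ preserves $\widehat\cL$ and equals $\delta+O(|\delta|^3)$. Fields in $\widehat\cL$ have degree at most two, so this map fixes the Euler field $\delta\mapsto\delta$. It therefore commutes with dilations and is the identity.

\emph{Step 3: The cone.} We have $D\psi_\gamma(\delta)^{-1}=U_\delta U_{\delta^{-1}+\gamma}$. For constant $w$, the quadratic part of $\Phi^\#w$ is thus
\begin{equation}\label{eq:quad}
\delta\mapsto U_\delta U_\gamma A^{-1}w .
\end{equation}
For $\Phi=T$ we have $\gamma\ne0$, so the quadratic parts of $\cL$ form a nonzero submodule of $\fg^{(1)}$, that is, all of it. Taking brackets with $\cH$ gives $\cL=\widehat\cL$.

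For a linear map $B$ of $\cL$, consider the determinant of the map sending $w\in\cH$ to the quadratic part of $Bw$ evaluated at $\one$. This polynomial in $B$ equals one at $\psi_{\one}^\#\in\exp\operatorname{ad}\cL$. By Proposition~\ref{pr:gen} with $\rho=\operatorname{ad}$ and $M=T^\#$, it is nonzero at $\Phi^\#$ for some $\Phi\in\cS$. By \eqref{eq:quad}, the corresponding $\gamma$ is invertible.

If $\cX^*\ne\Omega$, take an invertible $v\in\Lambda\setminus\Omega$. Then $w=U_{\gamma^{1/2}}v$ has a negative eigenvalue, and \eqref{eq:local} gives
\begin{equation*}
\Phi(\lambda+tv)=\Phi(\lambda)+AU_{\gamma^{-1/2}}\big(tw(\one+tw)^{-1}\big).
\end{equation*}
The right side has a pole at some $t>0$, while the left side is analytic for all $t\ge0$. Hence $\cX^*=\Omega$.

\emph{Step 4: The global form.} Apply \eqref{eq:local} to $T$ at $\lambda=\one$. The vector $T((1-t)\one)=T(\one)-tA(\one-t\gamma)^{-1}$ is bounded for $0\le t<1$, so $\beta=\one-\gamma\in\Lambda$. Hua's identity gives
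\begin{equation*}
\psi_\gamma(\lambda-\one)=-\beta^{-1}+U_{\beta^{-1}}(\lambda^{-1}+\beta^{-1}-\one)^{-1}.
\end{equation*}
By analyticity, $T$ is of type (b) on all of $\Lambda$, with $g=\beta^{-1}-\one$, automorphism $AU_{\beta^{-1}}$ and $q=\lim_{t\downarrow0}T(t\one)$.

\subsection{Case (II): projective coordinates}

\begin{proposition}\label{pr:proj}
In case (II) there are a commutative associative real algebra $\cB$ with unit, an identification $\cH=\cB/\R1$ and $M\in\mathrm{GL}(\cB)$ such that
\begin{equation}\label{eq:exp}
e^{T(\lambda)}\propto Me^\lambda,\qquad\lambda\in\Lambda .
\end{equation}
The map $\varphi(\lambda)=[e^\lambda]$ identifies $\cL$ with a Lie algebra $\fl$ of projective vector fields. Either $\fl$ contains all of them, or $\fl=\R^n\oplus\fg$ in an affine chart that contains $\varphi(\cH)$ and is preserved by $M$.
\end{proposition}

\begin{proof}
The lowest-order Taylor terms at $0$ of the fields in $\cL$ span a graded Lie algebra $\cH\oplus\fg\oplus\fg_1\oplus\fg_2\oplus\cdots$ of the same dimension as $\cL$. Here $\fg_1$ is a submodule of $\fg^{(1)}$. Let $\mathfrak p$ be the space of fields $\ell(v)v$ with $\ell$ linear.

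For $n\ge2$, the quadratic fields split under $\mathfrak{sl}$ into two inequivalent irreducible modules, $\mathfrak p$ and the divergence-free fields. In the symplectic cases with $n\geq4$, $\fg^{(1)}$ is the irreducible module of fields with cubic Hamiltonians. Both the divergence-free and the Hamiltonian module contain $x^2\partial_y$ and $y^2\partial_x$ for suitable coordinates $x,y$. These generate an infinite-dimensional algebra, since the Poisson brackets of $x^3$ and $y^3$ generate all $x^{3+j}y^j$. Hence $\fg_1=0$, or $\fg=\mathfrak{gl}$ and $\fg_1=\mathfrak p$. This also holds trivially for $n=1$.

For $n\ge2$, a cubic field whose partial derivatives lie in $\mathfrak p$ has the form $Q(v)v$, and differentiating shows that $Q=0$. For $n=1$, the fields $x^2\partial_x$ and $x^3\partial_x$ generate an infinite-dimensional algebra. So $\fg_j=0$ for $j\ge2$.

Next, $\cL$ equals this graded algebra in suitable analytic coordinates near $0$. If $I\in\fg$, choose $Y\in\cL$ with $Y(0)=0$ and $DY(0)=I$. By Poincar\'e's linearization theorem, $Y$ is the Euler field in some coordinates. A finite-dimensional space invariant under the Euler field is spanned by homogeneous fields, as required. If $I\notin\fg$, the fields vanishing at $0$ form a copy of the simple algebra $\fg=\mathfrak{sl}$ or $\mathfrak{sp}$. It has an invariant complement isomorphic to $\cH$. The module $\bigwedge^2\cH$ contains neither $\cH$ nor $\fg$, so this complement is an abelian ideal. In coordinates that make it constant, $\cL=\R^n\oplus\fg$.

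We have identified $\cL$ near $0$ with an algebra $\fl$ as in the statement. The original constant fields become commuting traceless matrices $\rho(v)$ of size $n+1$, and the coordinate map is $v\mapsto[e^{\rho(v)}z_0]$ for some vector $z_0$. Evaluation at $z_0$ maps $\cB=\R I+\rho(\cH)$ onto $\R^{n+1}$. By commutativity it is then injective on the associative algebra generated by $\cB$. So $\cB$ is itself an algebra, which we identify with $\R^{n+1}$. The coordinate map becomes $\varphi$, a local diffeomorphism on all of $\cH$, and $\cL=\varphi^\#\fl$ by analyticity.

Locally, $\varphi\circ T\circ\varphi^{-1}$ preserves $\fl$. In the affine case, $\varphi(\cH)$ stays in the chart, and this map preserves the nilradical $\R^n$. Its derivative is constant, so it is affine. In the other case, compose it with projective maps so that it fixes $0$ with derivative $I$. It then pulls the Euler field back to $v+\ell(v)v$ for some $\ell$. So does $v\mapsto v/(1+\ell(v))$, and the two maps coincide by the dilation argument used for \eqref{eq:local}. Thus \eqref{eq:exp} holds locally, and on $\Lambda$ by analyticity.
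\end{proof}

\subsection{Case (II): only two algebras occur}
\noindent
Each $\Phi\in\cS$ satisfies $e^{\Phi(\lambda)}\propto M_\Phi e^\lambda$, where $M_\Phi$ is a product of matrices $Me^{s}$. We apply Proposition~\ref{pr:gen} to the nonzero multiples of these matrices. The algebra will be determined by concavity far from the origin.

Write $\cB=\bigoplus_j\cB_j$ as a sum of local algebras, with units $1_j$ and characters $\chi_j$ onto $\R$ or $\mathbb C$. For generic $v\in\Lambda$, the numbers $\operatorname{Re}\chi_j(v)$ are distinct. Fix such a $v$ and let $j=0$ give the largest. Let $\fm$ be the maximal ideal of $\cB_0$, and let $k\ge0$ be maximal with $\fm^k\ne0$. Let $\nu\in\fm$ be the nilpotent part of $1_0v$, and put $\sigma=\nu^k$, with $\nu^0=1_0$. For $k\geq1$ the $k$th powers span $\fm^k$, so we may assume $\sigma\ne0$.

\emph{Step 1: $\chi_0$ is real, and $M_\Phi\sigma$ is invertible in $\cB$ for some $\Phi\in\cS$.}

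First let $\fl$ be the full projective algebra. The second claim follows from Proposition~\ref{pr:gen}. Suppose that $\chi_0$ is complex. Then $\cB_0$ is a complex algebra, and we may assume $\chi_0(v)=i\omega$ with $\omega\ne0$ real. Some element of $\cB$ has a non-scalar square, since $c^2$ and $(1+c)^2$ are both scalar only if $c$ is. By Proposition~\ref{pr:gen} we can choose $\Phi$ so that $a=M_\Phi\sigma$ is invertible and $b=M_\Phi(i\sigma)$ satisfies $(b/a)^2\notin\R1$. The vector
\begin{equation*}
D\Phi(tv)v=(M_\Phi e^{tv})^{-1}M_\Phi(ve^{tv})\mod\R1
\end{equation*}
lies in $\cX^*$ and decreases with $t$, so it converges as $t\to\infty$. Along $\omega t\equiv\vartheta\pmod{2\pi}$, with $\vartheta$ small, its limit is
\begin{equation*}
\omega(a\cos\vartheta+b\sin\vartheta)^{-1}(b\cos\vartheta-a\sin\vartheta).
\end{equation*}
This must be independent of $\vartheta$ modulo $\R1$. Its derivative at $\vartheta=0$ is $-\omega(1+(b/a)^2)$, a contradiction.

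Now let $\fl$ be affine. The hyperplane at infinity is an ideal of $\cB$, hence the kernel of a real character $\chi$. Identify $\cH$ with $\ker\chi$ and scale $M$ so that $\chi M=\chi$. Then \eqref{eq:exp} holds with equality, and likewise for each $\Phi$. A stabilizing policy $P$ gives
\begin{equation*}
0\preceq T^m(t\lambda)\preceq(I-\cA_P^*)^{-1}h(P)+t(\cA_P^*)^m\lambda .
\end{equation*}
Since $e^{t\lambda}=M^{-m}e^{T^m(t\lambda)}$ and $m$ is arbitrary, $e^{t\lambda}$ grows more slowly than any exponential. So $\operatorname{Re}\chi_j\le0$ on $\Lambda$ for all $j$, and $\chi=\chi_0$.

By Proposition~\ref{pr:gen}, the linear span of the $M_\Phi$ contains the associative algebra generated by $\fl$ and $I$. Since $\fg$ generates all $n\times n$ matrices, this span contains every linear map from $\cB$ to $\ker\chi$. Consequently, let $\pi$ be a linear functional that is nonzero on $\ker\chi$. If $\pi(M_\Phi e^{tv})=O(t^d)$ for each $\Phi$, then $e^{tv}=O(t^d)$.

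If $\cB$ is local, take $\pi\neq0$ vanishing on $\R1+\fm^2$. Then $\pi(M_\Phi e^{tv})=\pi(\Phi(tv))=O(t)$. So $\fm^2=0$ and $e^\lambda=1+\lambda$, which makes $T$ affine, contrary to assumption. Hence there is a character $\chi_j\ne\chi_0$. From $|\chi_j(M_\Phi e^{tv})|=|e^{\chi_j(\Phi(tv))}|\le1$ we conclude that $e^{tv}$ is bounded. Thus $k=0$, and $[\sigma]=[1_0]$ lies in the affine chart. A translation of that chart maps it to $[1]$, so Proposition~\ref{pr:gen} provides the required $\Phi$.

\emph{Step 2: A chart at infinity.} Fix this $\Phi$ and identify $\cH$ with $\ker\chi_0$. We have $[e^{tv}]\to[\sigma]$, so $\varphi(\Phi(tv))\to[M_\Phi\sigma]$. The map $\varphi$ is a covering of the identity component of the group $\cB^\times/\R^\times$. Hence $\Phi(tv)$ converges to some $\Phi_\infty$. By monotonicity, $\Phi(tv)\preceq\Phi(\lambda)\preceq\Phi_\infty$ whenever $\lambda\succeq tv$. It follows that
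\begin{equation}\label{eq:limit}
[e^{t\lambda}]\to[\sigma]\quad\text{as }t\to\infty,\text{ for every }\lambda\in\Lambda .
\end{equation}
Applying this to all $\lambda$ near $v$ gives $\fm^k=\R\sigma$.

Choose a linear functional $\eta$ with $\eta(\sigma)=1$ that vanishes on $\nu^l$ for $l<k$ and on $\cB_j$ for $j\ne0$. For $\lambda\succeq t_0v$, with $t_0$ large, we then have
\begin{equation}\label{eq:chart}
\Phi(\lambda)=F(w(\lambda)),\qquad w(\lambda)=\frac{e^\lambda}{\eta(e^\lambda)}-\sigma .
\end{equation}
Here $F(w)=\varphi^{-1}[M_\Phi(\sigma+w)]$ is an analytic diffeomorphism from a neighborhood of $0$ in $\ker\eta$ to a neighborhood of $\Phi_\infty$.

\emph{Step 3: $k\le1$.} Suppose $k\ge2$. Then $e^{tv+u\sigma}=e^{tv}+u\sigma$, so
\begin{equation*}
w(tv+u\sigma)=\frac{\sum_{l<k}t^l\nu^l/l!+\xi(t)}{t^k/k!+u},
\end{equation*}
where $\xi$ and its derivatives decay exponentially. Substitute $t=Rx$ and $u=R^ky/k!$, and let $R\to\infty$. Near $(x,y)=(1,0)$,
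\begin{equation*}
R\big(F(w)-F(0)\big)\to\frac{kx^{k-1}}{x^k+y}\,DF(0)\nu^{k-1}
\end{equation*}
together with two derivatives. By \eqref{eq:chart} and concavity, all second directional derivatives of the left side at $(1,0)$ lie in $-\cX^*$. The Hessian of $x^{k-1}/(x^k+y)$ at that point is
\begin{equation*}
\begin{bmatrix}2&k+1\\k+1&2\end{bmatrix},
\end{equation*}
which is indefinite for $k\geq2$. So the nonzero vector $DF(0)\nu^{k-1}$ lies in $\cX^*\cap-\cX^*$, a contradiction. Hence $\cB_0=\R$, or $\cB_0=\R1_0\oplus\R\sigma$ with $\sigma^2=0$.

\emph{Step 4: $\cB_j=\R$ for $j\ne0$.} Put $c_t=1_je^{tv}/\eta(e^{tv})$ and $\alpha=-\operatorname{Re}\chi_j(v)>0$. For each nonzero $\varepsilon\in\cB_j$, the norm $|c_t\varepsilon|$ equals $e^{-\alpha t}$ up to powers of $t$. For $\delta\in\cB_j$ we have $w(tv+\delta)=w(tv)+c_t(e^\delta-1)$, so
\begin{equation*}
D^2\Phi(tv)[\delta,\delta]=DF\,(c_t\delta^2)+D^2F[c_t\delta,c_t\delta]\in-\cX^*,
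\end{equation*}
with the derivatives of $F$ taken at $w(tv)\to0$. Elements $a,b$ of a proper cone satisfy $|a|\le C|a+b|$ for a constant $C$. Therefore, for large $t$ and all $\delta,\delta'\in\cB_j$,
\begin{equation*}
|c_t\delta^2|\le C'\big(|c_t(\delta^2+\delta'^2)|+|c_t|^2(|\delta|^2+|\delta'|^2)\big).
\end{equation*}
If $\cB_j$ contains $\varepsilon\ne0$ with $\varepsilon^2=0$, take $\delta,\delta'=1_j\pm|c_t|^{-1/2}\varepsilon$. This gives $|c_t\varepsilon|=O(|c_t|^{3/2})$, which is false. So $\cB_j$ is a field. If it is $\mathbb C$, then $\delta=1_j$ and $\delta'=i$ give $|c_t|=O(|c_t|^2)$, which is also false.

We conclude that $\cB=\R^{n+1}$ or $\cB=\R[\sigma]/(\sigma^2)\oplus\R^{n-1}$. Write $\lambda\in\ker\chi_0$ as $(0,-\lambda_1,\dots,-\lambda_n)$ or $(\lambda_1\sigma,-\lambda_2,\dots,-\lambda_n)$, respectively. Then $e^\lambda$ is the vector $z(\lambda)$ of (c) or (d). By \eqref{eq:limit}, the exponentiated coordinates are nonnegative on the open set $\Lambda$, hence positive. In case (d), \eqref{eq:limit} also shows that $\lambda_1$ has no zero in $\Lambda$, and it equals one at $v$. This completes the proof of Theorem~\ref{th:main}.

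\begin{remark}
The superposition rule was used only to find one $k$ with $d_{k+1}=d_k$. For an analytic $T$ that satisfies both assumptions and is not on the list, the $k$-stage maps $\Phi_s$ thus depend on $d_k\ge n+k-1$ independent parameters. For those on the list, this number is bounded in $k$.
\end{remark}

\begin{remark}
In cases (c) and (d), the theorem determines the transformation and the form of $T$. It does not list the pairs of a matrix $M$ and a cone for which $T$ is monotone and concave. For \eqref{eq:ldp}, the first row of $M$ is $(1,0,\dots,0)$, which (c) does not require.
\end{remark}

\section{Examples}

\subsection{The Linear-Quadratic Regulator}
\noindent
Let $A$ be invertible and $(A,B)$ controllable. The greedy operators of \eqref{eq:lqr} are the congruences by $(I+G\lambda)^{-1}A$, which are invertible. Suppose that they permute a finite family of subspaces. The matrices whose congruences permute this family form a closed group. It contains $A$ and $I+G\lambda$ for $\lambda\succeq0$. Its Lie algebra thus contains $A^jG(A^\top)^j\lambda$ for all $j$ and all symmetric $\lambda$. Summing over $j$, it contains $W\lambda$ for a fixed $W\succ0$, and these matrices generate the full matrix Lie algebra. That algebra acts irreducibly on symmetric matrices, so Assumption~\ref{as:2} holds. The problem is of type (b).

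Conversely, let $n\ge2$ and let $T$ be rational, linearizable and non-affine, with both assumptions in force. Then it is of type (b). Indeed, in case (c) the rational map $DT$ would be $2\pi i$-periodic in each variable, hence constant. In case (d), $T_1$ would be periodic in $\lambda_2,\dots,\lambda_n$, hence a function of $\lambda_1$ alone, contradicting Assumption~\ref{as:2}. In particular, a non-affine Riccati operator with multiplicative noise that satisfies the assumptions is linearizable only if its greedy operators are automorphisms of the cone.

\subsection{Linearly Solvable MDP}
\noindent
Let all $\bar p_{ij}$ be positive, with $(\bar p_{ij})_{i,j\ge1}$ nonsingular. Then \eqref{eq:ldp} is of type (c), and $DT$ is invertible. If the greedy operators permute a finite family of subspaces, connectedness of $\Lambda$ gives members $W,W'$ with $DT(\lambda)W=W'$ for all $\lambda$. So
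\begin{equation}\label{eq:test}
x^\top DT(\lambda)w=0\quad\text{for all }\lambda\in\Lambda,\;x\perp W',\;w\in W.
\end{equation}
Let $\zeta_i$ be the argument of the logarithm in \eqref{eq:ldp}. Then \eqref{eq:test} reads $\sum_ix_i\,\partial_w\zeta_i/\zeta_i=0$. In the variables $e^{-\lambda_j}$, the $\zeta_i$ are pairwise non-proportional affine forms with nonzero constant terms. For $w\ne0$, each $\partial_w\zeta_i$ is a nonzero linear form. The poles cannot cancel, so $x=0$. Hence Assumption~\ref{as:2} holds.

\subsection{Stochastic Shortest Path}
\noindent
With finitely many actions, $T$ is piecewise affine. The implication \textit{(i)}$\implies$\textit{(ii)} did not use Assumption~\ref{as:2}, so such a problem is linearizable only if $T$ is affine. The min-plus linearity of deterministic shortest paths lies outside Definition~\ref{def:lin}.

\section{A New Linearly Solvable Family}
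\noindent
For $n=1$, type (d) consists of linear fractional maps, as in the scalar Riccati equation. We now show that it gives something new in every dimension $n\ge2$.

Consider states $1,\dots,n$ and a goal state $0$. State $1$ can be thought of as a repair station, which receives part of the flow that would otherwise reach the goal. For $i=1,\dots,n$, let $\bar p_i$ be a nominal probability vector on $\mathcal I=\{0,2,\dots,n\}$. Let $\theta$ be the nominal fraction sent to repair.

In state $i$, the controller chooses a probability vector $p_i$ on $\mathcal I$ and a fraction $0<b_i\le p_{i0}$, which is diverted from the goal to state $1$. The resulting flow and control cost are
\begin{align*}
f_i&=b_i\mathbf e_1+\sum_{j\ge2}p_{ij}\mathbf e_j,\\
c_i&=\sum_{j\in\mathcal I}p_{ij}\log\frac{p_{ij}}{\bar p_{ij}}+\frac{b_i}{\theta}-1-\log\frac{b_i}{\theta},
\end{align*}
where $\mathbf e_j$ are the unit vectors. Routing is thus priced by the Kullback--Leibler divergence and diversion by the Itakura--Saito divergence. In state $1$, the controller also chooses the fraction $0<a\le1$ that is routed in this way, and the rest exits at once. With state costs $r_i>0$, this defines a problem \eqref{eq:prob} on $\R^n_+$:
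\begin{equation}\label{eq:new}
\begin{aligned}
\cA_P\mathbf e_1&=af_1,&h_1&=r_1+a\log a-a+1+ac_1,\\
\cA_P\mathbf e_i&=f_i,&h_i&=r_i+c_i,\qquad i\ge2 .
\end{aligned}
\end{equation}
Every $\cA_P$ is substochastic and $h(P)\ge r$, so this is a stochastic shortest path problem with positive costs.

\begin{theorem}\label{th:new}
Let $n\geq2$, let $\bar p_1,\dots,\bar p_n$ be linearly independent with positive entries, and let $0<\theta\le\min_i\bar p_{i0}$. Then \eqref{eq:new} satisfies Assumptions \ref{as:1} and \ref{as:2}. It is of type (d), and of none of the types (a)--(c). The optimal cost is given by $\lambda_{*1}=z_1$ and $\lambda_{*i}=-\log z_i$ for $i\geq2$. Here $(z_0,\dots,z_n)$, with $z_0=1$, is the dominant eigenvector of the matrix $M$ defined by
\begin{align*}
(Mz)_0&=z_0+\theta z_1,\\
(Mz)_1&=(r_1+1)(z_0+\theta z_1)-\textstyle\sum_{j\in\mathcal I}\bar p_{1j}z_j,\\
(Mz)_i&=e^{-r_i}\textstyle\sum_{j\in\mathcal I}\bar p_{ij}z_j,\qquad i\ge2 .
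\end{align*}
\end{theorem}

\begin{proof}
Put $\lambda_0=0$, $\kappa=1+\theta\lambda_1$ and $\zeta_i=\sum_{j\in\mathcal I}\bar p_{ij}e^{-\lambda_j}$. The coordinates of $h(P)+\cA_P^*\lambda$ depend on separate decisions. Minimizing over $p_i$ and $b_i$, and then over $a$, gives
\begin{equation*}
p_{ij}=\frac{\bar p_{ij}e^{-\lambda_j}}{\zeta_i},\qquad b_i=\frac{\theta}{\kappa},\qquad a=\frac{\zeta_1}{\kappa}.
\end{equation*}
These choices are feasible, since $\zeta_i\le1\le\kappa$ and $b_i\le\theta\le\bar p_{i0}\le p_{i0}$. The least element therefore exists and equals
\begin{equation}\label{eq:newT}
\begin{aligned}
T_1(\lambda)&=r_1+1-\zeta_1/\kappa,\\
T_i(\lambda)&=r_i+\log\kappa-\log\zeta_i,\qquad i\ge2 .
\end{aligned}
\end{equation}
The policy $p_i=\bar p_i$, $b_i=\theta/2$, $a=1$ is stabilizing, so Assumption~\ref{as:1} holds.

With $z$ as in (d), equation \eqref{eq:newT} says that $\kappa\,z(T(\lambda))=Mz(\lambda)$. The linear forms $\kappa,\zeta_1,\dots,\zeta_n$ in $z$ are independent, so $M$ is invertible. Since $[z]$ is a local diffeomorphism, $DT$ is invertible as well.

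For strong irreducibility, suppose that \eqref{eq:test} holds for nonzero proper subspaces $W,W'$ of equal dimension. Collecting powers of $1/\kappa$ gives
\begin{equation*}
\sum_{i\ge2}x_i\frac{\partial_w\zeta_i}{\zeta_i}=0,\quad\theta w_1\sum_{i\ge2}x_i=x_1\partial_w\zeta_1,\quad x_1w_1=0 .
\end{equation*}
Suppose that $w_j\ne0$ for some $j\ge2$. The pole argument of Section IV-B gives $x_i=0$ for $i\ge2$, and the second equation gives $x_1=0$. This is impossible, as $W'$ is proper. So $W=\R\mathbf e_1$. But then every $x\perp W'$ satisfies $x_1=0$ and $\sum_{i\ge2}x_i=0$. Hence $\dim W'\ge2$, a contradiction.

Finally, $T_2(t,\dots,t)=\log t+O(1)$ as $t\to\infty$. In types (a) and (b), $T$ is rational. In type (c), each coordinate of $T(tv)$ is the logarithm of a ratio of real exponential sums, so $T(tv)=tc+O(1)$ for a vector $c$. Neither allows logarithmic growth. The eigenvector formula is the last claim of Theorem~\ref{th:main}.
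\end{proof}

The Bellman operators of the R\'enyi class \cite{dvijotham11} are affine or logarithms of exponential sums. The same growth argument shows that \eqref{eq:newT} is not among them, in any linear coordinates. Note also that \eqref{eq:newT} is singular at $\lambda_1=-1/\theta$. The family relies on the costs staying in the dual cone, which the formulation of \cite{ohlin25} provides.

\section{Conclusions}
\noindent
For stabilizable problems on a proper cone with invertible and strongly irreducible greedy operators, the Bellman equation can be linearized in exactly four ways. Apart from the affine case, these are the Riccati equation on a symmetric cone, the exponential transformation of LDP, and a transformation that leaves one coordinate unchanged. The last two come from the exponential maps of the algebras $\R^{n+1}$ and $\R[\sigma]/(\sigma^2)\oplus\R^{n-1}$. The second of these couples a scalar Riccati equation to an LDP, and Steps 2 and 3 of Section III-D show why only one such coordinate is possible.

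Problems with singular or reducible greedy operators are not classified here. It also remains to describe, for a given cone, all matrices $M$ that occur in types (c) and (d).

\end{document}
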